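\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\FI}{\mathcal{I}}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{The Exact Minimax Error in Estimating a Fixed-Rank Subspace under a Fourth-Order Tail Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An \(N\times m\) signal of rank at most \(r\) is observed in independent, identically distributed noise with mean zero and variance \(1/m\), where \(r\) is fixed and \(N/m\to c\in(0,\infty)\). We estimate an \(r\)-dimensional subspace and measure the squared norm of the part of the signal left outside it. The singular values and singular vectors of the signal are unrestricted. If the standardized noise has tail probability \(o(x^{-4})\), the smallest error that any estimator can guarantee asymptotically is \(\max\{c,\sqrt c/\FI\}\), where \(\FI\in[1,\infty]\) is its Fisher information. In rank one, the leading singular vector is then minimax exactly when \(c\geq1\) or the noise is Gaussian. For fixed accuracy and confidence, the value is attained in polynomial time, and the noise law enters the estimator only through one integer, which also sets the degree of the polynomial. For densities with monotone tails, the tail condition is necessary: without it, no estimator guarantees any finite error with probability tending to one.
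\end{abstract}

\noindent\textbf{Keywords:} random matrices; singular subspaces; minimax estimation; Fisher information; tail conditions.

\medskip
\noindent\textbf{Mathematics Subject Classification 2020:} 62H25; 62C20; 60B20.

\section{Introduction}

Principal component analysis replaces a data matrix by its projection onto a few estimated directions, and the part of the signal lost in this projection is a natural measure of its accuracy. For a rank-one signal, Vianna \cite{Vianna} proved that the largest squared loss over all signal sizes converges to \(c\vee\sqrt c\), where \(c\) is the limiting ratio of rows to columns. This holds for all directions if and only if the noise has tail probability \(o(x^{-4})\). The result concerns one estimator, the leading singular vector. We ask whether the constant and the tail condition belong to that estimator or to the problem.

For unrestricted singular vectors, optimal rates are known up to constant factors under Gaussian noise \cite{CaiZhang}, and the limits of the sample singular vectors are known exactly \cite{BGN,Ding}. For non-Gaussian noise, applying the score function to each entry improves on the singular value decomposition \cite{LKZ,PWBM}. The closest result to ours is that of Montanari, Ruan and Yan \cite{MRY}. For smooth noise densities with Fisher information \(\FI\), and incoherent signals of bounded size, they show that the minimax squared operator-norm error for the whole matrix approaches \((c\vee1)/\FI\) as the size bound grows, and they attain it adaptively. Feldman \cite{Feldman} treats general transformations when all signal entries are small compared with the noise entries. This method needs some such restriction: a bounded transformation erases a signal carried by one entry, however large it is.

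First, we determine the minimax error over all signals of fixed rank, for every noise law that satisfies the tail condition. It equals \(c\vee(\sqrt c/\FI)\), so the Fisher information divides one of the two terms in \cite{Vianna} and leaves the other unchanged. Next, we attain this value, to any fixed accuracy and confidence, in polynomial time. The degree of the polynomial depends on the noise law, and we do not claim that the procedure is practical. Finally, for densities with monotone tails, we show that the tail condition is necessary for every estimator.

The main work is the upper bound. We show that the entries at which a transformation fails can be covered, up to negligible mass, by a vanishing fraction of the rows and columns, and that such a cover is found by trying polynomially many possibilities. The covered columns are used untransformed. Their error is nearly orthogonal to the error of the transformed block, which produces a maximum of two terms in place of a sum. A validation step, valid for signals of any size and any localization, combines the resulting candidates. The construction borrows Le Cam's idea of a preliminary estimate, the enumeration of a few vertices from the planted clique problem \cite{AKS}, and the maximal-volume principle \cite{GT}. The lower bound \(c\) is the classical flat-prior argument for a location parameter, and the lower bound \(\sqrt c/\FI\) adapts the second moment method of \cite{PWBM}.

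\section{Preliminaries}

\subsection{Matrix model and notation}

Fix \(r\geq1\), and let \(N=N_m\) satisfy \(N/m\to c\in(0,\infty)\). The entries of the \(N\times m\) matrix \(Z\) are independent copies of a variable \(\Xi\) with \(\E\Xi=0\) and \(\E\Xi^2=1\). We observe
\[
 A=S+X,\qquad X:=Z/\sqrt m,
\]
where \(S\) is deterministic and \(\rank S\leq r\). The tail condition is
\begin{equation}
 \lim_{x\to\infty}x^4\,\Pr\{|\Xi|>x\}=0.
 \label{eq:tail}
\end{equation}

We write \(\|\cdot\|\) for the Euclidean and operator norms and \(\|\cdot\|_{\mathrm F}\) for the Frobenius norm. For a matrix \(B\), the symbols \(B_j\), \(B_T\), \(B_{R,\cdot}\) and \(B_{R,T}\) denote a column, a set of columns, a set of rows and a submatrix. Its column space is \(\col(B)\), and \(\Top(B)\) is the span of its \(r\) leading left singular vectors. Ties are always broken by fixed measurable rules. A subspace is identified with its orthogonal projection, except that \(Q+Q'\) means the span of two subspaces. For \(Q\subset Q'\), put \(Q'\ominus Q:=Q'\cap Q^\perp\). ``With high probability'' means with probability tending to one.

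Weyl's inequality, and the block form of the Gram matrix, give
\begin{gather}
 \|\Top(A_T)^\perp S_T\|\leq2\|X\|,
 \label{eq:crude}\\
 \|[B,B']\|^2\leq\bigl(\|B\|^2\vee\|B'\|^2\bigr)+\|B^\top B'\|.
 \label{eq:blocks}
\end{gather}

\subsection{Estimators and the minimax error}

An estimator is a measurable, possibly randomized, choice of a subspace \(\hat P\subset\R^N\) of dimension at most \(r\), based on \(A\). Its error is \(\|\hat P^\perp S\|^2\). If \(r=1\), \(S=\theta uv^\top\) and \(\hat P=\hat u\hat u^\top\), with unit vectors \(u,v,\hat u\), this is the error \(\theta^2(1-|u^\top\hat u|^2)\) of \cite{Vianna}. Put
\[
 \mathfrak p_m(t):=\inf_{\hat P}\ \sup_{\rank S\leq r}\Pr\bigl\{\|\hat P^\perp S\|^2>t\bigr\}.
\]

The Fisher information of \(\Xi\) is
\begin{equation}
 \FI:=\sup\left\{\frac{(\E\phi'(\Xi))^2}{\E\phi(\Xi)^2}:\ \phi\in C_c^1(\R),\ \E\phi(\Xi)^2>0\right\}.
 \label{eq:fisher}
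\end{equation}
By \cite[Theorem~4.2]{Huber}, it is finite exactly when \(\Xi\) has an absolutely continuous density \(p\) with \(\int(p')^2/p<\infty\), and it then equals this integral. The Cram\'er--Rao inequality gives \(\FI\geq1\), with equality exactly for the Gaussian law. With \(1/\infty=0\), define
\[
 \mu:=c\vee\frac{\sqrt c}{\FI}.
\]

\subsection{Three known results}

Let \(n_1/n_2\to\gamma\in(0,\infty)\). Let \(W\) be \(n_1\times n_2\), with independent entries distributed as \(\xi/\sqrt{n_2}\), where \(\xi\) is centered, has variance one and satisfies \eqref{eq:tail}. For any matrix \(B\), put \(\mathcal H(B):=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)\). The limits below are in probability.

\medskip\noindent
(F1) We have \(\|W\|\to1+\sqrt\gamma\) \cite{Silverstein,DingYang}. As in the proof of \cite[Lemma~3.4]{Vianna}, apply this to the difference between \(\Xi\) and its standardized truncation. It follows that, for each \(\zeta>0\), there is a bounded function \(\varphi\) with \(\E\varphi(\Xi)=0\) and \(\E\varphi(\Xi)^2=1\) such that \(\|X-\varphi(Z)/\sqrt m\|\leq\zeta\) with high probability. Here \(\varphi\) acts entrywise.

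\medskip\noindent
(F2) If \(\xi\) is bounded and \(\operatorname{Im}z>0\), then for deterministic unit vectors \(x,y\),
\[
 x^\top\bigl[(\mathcal H(W)-z)^{-1}-\diag(g_1I_{n_1},g_2I_{n_2})\bigr]y\to0.
\]
Here \(g_1(z),g_2(z)\) are the Stieltjes transforms of probability measures that solve \(-1/g_1=z+g_2\) and \(-1/g_2=z+\gamma g_1\). This is the law of \cite[Section~3]{KY} with identity covariance, at a fixed spectral parameter.

\medskip\noindent
(F3) Let \(\theta>\gamma^{1/4}\) be fixed, and let \(u,v\) be deterministic unit vectors. The largest singular value of \(W+\theta uv^\top\) converges to \(\rho(\theta):=\theta^{-1}\sqrt{(1+\theta^2)(\gamma+\theta^2)}\), and its left singular vector \(\hat u\) satisfies
\[
 \theta^2\bigl(1-|u^\top\hat u|^2\bigr)\to\frac{\gamma(1+\theta^2)}{\gamma+\theta^2}\leq\gamma\vee\sqrt\gamma ;
\]
see \cite{Ding} and \cite[Lemma~3.4]{Vianna}. The function \(\rho\) is strictly increasing on this range and exceeds \(1+\sqrt\gamma\).

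\section{Main results}

The first theorem identifies the minimax error. The second gives an estimator that attains it.

\begin{theorem}
\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item[(i)] For every \(t<\mu\), we have \(\mathfrak p_m(t)\to1\).
\item[(ii)] If \eqref{eq:tail} holds, then \(\mathfrak p_m(t)\to0\) for every \(t>\mu\).
\item[(iii)] Suppose that \(\Xi\) has a density that is monotone on \((-\infty,-x_0]\) and on \([x_0,\infty)\) for some \(x_0\). If \eqref{eq:tail} fails, then \(\limsup_m\mathfrak p_m(t)>0\) for every \(t>0\). If \(x^4\Pr\{|\Xi|>x\}\to\infty\), then \(\mathfrak p_m(t)\to1\) for every \(t>0\).
\end{enumerate}
The same statements hold for the error \(r^{-1}\|\hat P^\perp S\|_{\mathrm F}^2\).
\end{theorem}

\begin{theorem}
\label{thm:estimator}
For \(\varepsilon\in(0,1)\) and an integer \(L\geq r\), there is a randomized estimator \(\hat P_{\varepsilon,L}\) whose definition involves only \(r,c,\varepsilon\) and \(L\). For fixed \(\varepsilon\) and \(L\), it uses \(m^{O(r2^L)}\) arithmetic operations and spectral decompositions. Under \eqref{eq:tail},
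\begin{equation}
 \limsup_{m\to\infty}\ \sup_{\rank S\leq r}\Pr\bigl\{\|\hat P_{\varepsilon,L}^\perp S\|^2>\mu+\varepsilon\bigr\}\leq\varepsilon
 \label{eq:guarantee}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] \(L=L_m\to\infty\) and \(2^L\leq\log m\) for large \(m\);
\item[(b)] \(L\) is fixed and exceeds a threshold that may depend on the law of \(\Xi\).
\end{enumerate}
\end{theorem}

\begin{remark}
In case \textup{(a)}, a single estimator works for all noise laws satisfying \eqref{eq:tail}, including discrete ones. Its running time is \(m^{o(\log m)}\) when \(L_m\) grows slowly enough.
\end{remark}

Since \(r^{-1}\|\hat P^\perp S\|_{\mathrm F}^2\leq\|\hat P^\perp S\|^2\leq\|\hat P^\perp S\|_{\mathrm F}^2\), it suffices to prove (i) for the Frobenius error, and (ii) and (iii) for the operator error. Part (ii) follows from Theorem~\ref{thm:estimator} by letting \(\varepsilon\downarrow0\).

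In Sections~\ref{sec:noise}--\ref{sec:select} we assume \eqref{eq:tail}. Each limit is proved along an arbitrary deterministic sequence of signals and index sets, and is therefore uniform over them.

\subsection{Noise on small subspaces}
\label{sec:noise}

\begin{lemma}
\label{lem:noise}
Let \(d_m=o(m)\), and let \(a\) range over a deterministic set of cardinality \(e^{o(m)}\). Let \(T_a\) be a deterministic set of columns, \(V_a\subset\R^{T_a}\) a deterministic subspace, and \(Q_a\subset\R^N\) a random subspace independent of \(X_{T_a}\). If \(\dim Q_a\) and \(\dim V_a\) are at most \(d_m\), then
\begin{align}
 \max_a\bigl\|Q_aX_{T_a}X_{T_a}^\top Q_a-\tfrac{|T_a|}{m}Q_a\bigr\|&=o_\Pr(1),
 \label{eq:n1}\\
 \max_a\|Q_aX_{T_a}V_a\|&=o_\Pr(1),
 \label{eq:n2}\\
 \max_{|T|\leq d_m}\|X_T^\top X_T-cI\|&=o_\Pr(1).
 \label{eq:n3}
\end{align}
\end{lemma}

\begin{proof}
Replacing \(X\) by the matrix \(\varphi(Z)/\sqrt m\) of (F1) changes each quantity by \(O(\zeta)\) with high probability and preserves the independence assumptions. We may therefore assume that \(\Xi\) is bounded.

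Fix \(T\) and unit vectors \(q,v\). Each of \(m\|X_T^\top q\|^2\) and \(m\|X_Tv\|^2\) is a sum of squares of \(O(m)\) independent, uniformly sub-Gaussian variables of variance one. Also, \(\sqrt m\,q^\top X_Tv\) is uniformly sub-Gaussian. By the inequalities of Bernstein and Hoeffding \cite[Chapter~2]{Vershynin}, each of \(\|X_T^\top q\|^2\), \(\|X_Tv\|^2\) and \(q^\top X_Tv\) deviates from its mean by a fixed \(t>0\) with probability at most \(2e^{-c_tm}\), where \(c_t>0\).

Condition on \(Q_a\), and take \(1/4\)-nets of the relevant unit spheres, each with at most \(9^{d_m}\) points. Each norm is at most twice the maximum of the corresponding form over the nets. There are \(e^{o(m)}\) indices \(a\), sets \(T\) with \(|T|\leq d_m\), and pairs of net points. A union bound completes the proof.
\end{proof}

\subsection{Singular vectors at all signal sizes}

The next lemma represents the signal missed by the leading singular vectors by a matrix that is unaffected by small perturbations. No bound on the singular values, and no gap between them, is assumed.

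\begin{lemma}
\label{lem:spectral}
Let \(\xi\) be bounded and centered, with variance \(\sigma^2>0\). Let \(\beta\in(0,1]\) and \(\zeta>0\). There is an even function \(f\in C_c^\infty(\R)\) with the following property. Suppose that \(n_1/m\to c\) and \(n_2/m\to\beta\), that \(W\) is \(n_1\times n_2\) with independent entries distributed as \(\xi/\sqrt m\), and that \(S\) is a deterministic \(n_1\times n_2\) matrix of rank at most \(r\). Put
\[
 B:=S+W,\qquad K:=f\bigl(\sqrt{BB^\top}\bigr)S,
\]
where \(f\) acts on eigenvalues. Then \(\|K\|^2\leq\sigma^2\bigl((c\vee\sqrt c)+\zeta\bigr)\) with high probability. Moreover, for every random \(\Delta\) with \(\|\Delta\|=o_\Pr(1)\),
\begin{equation}
 \|\Top(B+\Delta)^\perp(S-K)\|=o_\Pr(1).
 \label{eq:stable}
\end{equation}
\end{lemma}

\begin{proof}
Divide all matrices by \(\sigma\sqrt\beta\), and put \(\gamma:=c/\beta\). The entries of \(W\) now have variance \((1+o(1))/n_2\), so (F1)--(F3) apply. Since \(\beta(\gamma\vee\sqrt\gamma)\leq c\vee\sqrt c\), it suffices to bound \(\|K\|^2\) by \((\gamma\vee\sqrt\gamma)+\zeta\). Let \(\theta_0^2:=\sqrt\gamma+\zeta/2\). Choose \(f\) with values in \([0,1]\), equal to one on a neighborhood of \([-1-\sqrt\gamma,1+\sqrt\gamma]\), and zero for \(|x|\geq\rho(\theta_0)\).

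We first prove \eqref{eq:stable}. Put \(B':=B+\Delta\), \(\Phi:=f(\sqrt{BB^\top})\) and \(\Phi':=f(\sqrt{B'B'^\top})\). The \((r+1)\)-th singular value of \(B'\) is at most \(\|W+\Delta\|\). Hence \(\Top(B')^\perp\Phi'=\Top(B')^\perp\) with high probability. Next,
\[
 \Phi'S-K=(\Phi'B'-\Phi B)-(\Phi'-\Phi)W-\Phi'\Delta.
\]
The matrices \(\Phi\) and \(\Phi B\) are blocks of \(f(\mathcal H(B))\) and \(\mathcal H(B)f(\mathcal H(B))\). Every function in \(C_c^\infty(\R)\) is Lipschitz on symmetric matrices in operator norm, by Fourier inversion and \(\|e^{itH}-e^{itH'}\|\leq|t|\,\|H-H'\|\). The right-hand side is therefore \(o_\Pr(1)\), which proves \eqref{eq:stable}.

To bound \(K\), write \(S=U\Theta V^\top\), where \(U,V\) have \(r\) orthonormal columns and \(\Theta=\diag(\theta_l)\). By passing to subsequences, we may assume \(\theta_l\to\bar\theta_l\in[0,\infty]\). Put \(\mathcal U:=\diag(U,V)\) and \(\mathcal D:=\mathcal H(\Theta)\). For \(\operatorname{Im}z>0\), let
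\[
 \mathcal M:=\mathcal U^\top(\mathcal H(W)-z)^{-1}\mathcal U,
 \qquad
 \mathcal N:=\mathcal U^\top(\mathcal H(B)-z)^{-1}\mathcal U.
\]
The resolvent identity gives \(\mathcal N=(\mathcal M^{-1}+\mathcal D)^{-1}\), and hence
\begin{equation}
 \mathcal D\mathcal N\mathcal D=\mathcal D-\mathcal M^{-1}+\mathcal M^{-1}\mathcal N\mathcal M^{-1}.
 \label{eq:woodbury}
\end{equation}
By (F2), \(\mathcal M\to\mathcal M_0:=\diag(g_1I_r,g_2I_r)\). Put \(\mathcal N_0:=(\mathcal M_0^{-1}+\mathcal D)^{-1}\). The equations for \(g_1,g_2\) give \(\operatorname{Im}\mathcal M_0^{-1}\preceq-(\operatorname{Im}z)I\), so \(\mathcal N_0\), like \(\mathcal N\), has norm at most \(1/\operatorname{Im}z\). Thus
\[
 \mathcal N-\mathcal N_0=\mathcal N(\mathcal M_0^{-1}-\mathcal M^{-1})\mathcal N_0=o_\Pr(1).
\]
Identity \eqref{eq:woodbury} also holds for \(\mathcal M_0,\mathcal N_0\). Subtracting gives \(\mathcal D(\mathcal N-\mathcal N_0)\mathcal D=o_\Pr(1)\), whatever the size of \(\mathcal D\). The lower right block then yields
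\begin{equation}
 \Theta\mathcal N_{11}\Theta\xrightarrow{\Pr}\diag(h_{\bar\theta_l}),
 \qquad
 h_\theta:=\frac{\theta^2g_1}{1-\theta^2g_1g_2},
 \qquad
 h_\infty:=-\frac1{g_2}=z+\gamma g_1,
 \label{eq:transform}
\end{equation}
where \(\mathcal N_{11}\) is the upper left \(r\times r\) block of \(\mathcal N\).

For \(y\in\R^r\), the function \(y^\top\Theta\mathcal N_{11}\Theta y\) is the Stieltjes transform of the spectral measure of \(\mathcal H(B)\) at the vector \((U\Theta y,0)\). The integral of \(f^2\) against this measure is \(\|KVy\|^2\). Let \(\Lambda_\theta\) be the measure in the Herglotz representation of \(h_\theta\). Pointwise convergence of Herglotz functions implies vague convergence of their measures. We apply this along subsequences on which \eqref{eq:transform} holds almost surely for a countable dense set of \(z\), and obtain
\[
 V^\top K^\top KV\xrightarrow{\Pr}\diag\Bigl(\int f^2\,d\Lambda_{\bar\theta_l}\Bigr).
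\]

It remains to bound these integrals. The measure \(\Lambda_\infty\) has mass \(\gamma\). For finite \(\theta\), the case \(r=1\) of \eqref{eq:transform} shows that \(\Lambda_\theta\) is the vague limit of the spectral measure of \(\mathcal H(W+\theta uv^\top)\) at \((\theta u,0)\). Its mass is at most \(\theta^2\), which suffices when \(\theta\leq\theta_0\). When \(\theta>\theta_0\), (F3) shows that its mass outside \(\{\pm\rho(\theta)\}\) is at most \(\gamma\vee\sqrt\gamma\), and \(f\) vanishes at these two points. Since \(\|K\|=\|KV\|\), the lemma follows.
\end{proof}

\subsection{A list of candidate subspaces}
\label{sec:list}

Fix a set \(\Omega\) of columns. In this subsection \(A,S,X,Z\) are restricted to \(\Omega\), and complements of column sets are taken in \(\Omega\). Split the rows into \(L\) consecutive blocks whose sizes differ by at most one, and do the same for the columns. Put \(k:=2^L\).

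Enumerate as \(\phi_1,\phi_2,\ldots\) the compactly supported \(C^2\) piecewise polynomials with rational knots and coefficients. They are dense in \(C_c^1(\R)\) for the \(C^1\) norm. A \emph{guess} consists of
\begin{itemize}
\item a union \(T_0\) of \(r\) column blocks and a union \(R_0\) of \(r\) row blocks;
\item a set \(R_1\) of \(2rk\) rows outside \(R_0\);
\item a function \(\tilde\psi=a\phi_l+b\), with \(l\leq L\) and \(a,b\in m^{-1}\mathbb Z\cap[-L,L]\).
\end{itemize}
Each guess produces a subspace \(Q\) as follows.
\begin{enumerate}
\item Let \(\hat U\) be an orthonormal basis of \(\Top(A_{T_0})\). With \(+\) denoting the pseudoinverse, put
\[
 \hat S:=\hat U(\hat U_{R_0,\cdot})^{+}A_{R_0,\cdot},\qquad D:=\sqrt m\,(A-\hat S).
\]
\item Put \(R:=R_0\cup R_1\). Let \(T\) consist of \(T_0\) and the \(\lfloor m/L\rfloor\) other columns with the largest values of \(\sum_{i\in R_1}D_{ij}^2\).
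\item Apply \(\tilde\psi\) entrywise, and put
\[
 \tilde B:=\bigl(\hat S+\tilde\psi(D)/\sqrt m\bigr)_{R^c,T^c},
 \qquad
 Q:=\R^R+\col(A_T)+\Top(\tilde B).
\]
Vectors indexed by \(R\) or \(R^c\) are extended by zeros.
\end{enumerate}
Let \(\mathcal Q(\Omega)\) be the list of these subspaces. It has at most \(L^{2r+1}N^{2rk}(2Lm+1)^2\) members, each of dimension \(O(m/L+k)\). In case (a) of Theorem~\ref{thm:estimator}, these two bounds are \(e^{o(m)}\) and \(o(m)\).

\begin{lemma}
\label{lem:list}
Let \(L\) be as in case \textup{(a)}, and let \(\Omega\) be deterministic with \(|\Omega|/m\to\beta\in(0,1]\). For each \(\zeta>0\), with high probability some \(Q\in\mathcal Q(\Omega)\) satisfies \(\|Q^\perp S_\Omega\|^2\leq\mu+\zeta\).
\end{lemma}

\begin{proof}
We exhibit a suitable guess. By \eqref{eq:fisher} and density, there is a fixed \(l\) such that
\[
 \psi:=\frac{\phi_l-\E\phi_l(\Xi)}{\E\phi_l'(\Xi)},
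 \qquad
 \sigma^2:=\E\psi(\Xi)^2
\]
satisfy \(0<\sigma^2(c\vee\sqrt c)<(c\vee\sqrt c)/\FI+\zeta/2\). Positivity can be arranged by a small perturbation, because \(\Xi\) is not constant. We have \(\E\psi(\Xi)=0\) and \(\E\psi'(\Xi)=1\), and \(\psi,\psi',\psi''\) are bounded. For large \(m\), choose \(\tilde\psi\) within \(O(1/m)\) of \(\psi\) in the supremum norm. Replacing \(\tilde\psi\) by \(\psi\) changes \(\tilde B\) by \(O(m^{-1/2})\) in norm. Below, \(C\) may depend on \(r,c,\psi\) and the law of \(\Xi\).

\emph{Step 1: the preliminary estimate.}
Write \(S=U\Theta V^\top\), where \(V\) has \(r\) orthonormal columns. Any \(r\) columns lie in some union of \(r\) blocks, so the Cauchy--Binet formula gives
\[
 \sum_{T_0}\det(V_{T_0,\cdot}^\top V_{T_0,\cdot})\geq\det(V^\top V)=1.
\]
There are at most \(L^r\) terms, and all eigenvalues involved are at most one. We can therefore choose \(T_0\) with \(V_{T_0,\cdot}^\top V_{T_0,\cdot}\succeq L^{-r}I\). Then \(SS^\top\preceq L^rS_{T_0}S_{T_0}^\top\), and \eqref{eq:crude} gives
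\[
 \|(I-\hat U\hat U^\top)S\|\leq2L^{r/2}\|X\|.
\]
In the same way, choose \(R_0\), as a function of \(\hat U\), with \(\hat U_{R_0,\cdot}^\top\hat U_{R_0,\cdot}\succeq L^{-r}I\). Then \(\hat S=\Pi A\) for a matrix \(\Pi\) with \(\Pi\hat U=\hat U\) and \(\|\Pi\|\leq L^{r/2}\). The matrix
\[
 E:=S-\hat S=(I-\Pi)(I-\hat U\hat U^\top)S-\Pi X
\]
has rank at most \(2r\) and norm at most \(5L^r\|X\|\). Hence \(\|E\|_{\mathrm F}\leq M:=L^{r+1}\) with high probability. Note that \(M^2k^{-1/6}\to0\).

Condition on the columns in \(T_0\) and the rows in \(R_0\), and assume this bound. Then \(E\) is fixed, the remaining entries of \(Z\) are independent copies of \(\Xi\), and \(D=Z+\sqrt mE\).

\emph{Step 2: a few rows control all the others.}
Build \(R_1\) from \(k\) disjoint groups of \(2r\) rows. At each stage, consider the rows of \(E\) outside \(R_0\) and outside the earlier groups. Select among them a basis of their span with the largest volume, and complete it arbitrarily to \(2r\) rows. By Cramer's rule, every remaining row is a combination of this group with coefficients in \([-1,1]\). The Cauchy--Schwarz inequality, averaged over the groups, gives
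\begin{equation}
 mE_{ij}^2\leq\frac{2r}{k}\,\omega_j\quad(i\notin R),
 \qquad
 \omega_j:=m\sum_{i'\in R_1}E_{i'j}^2.
 \label{eq:pivot}
\end{equation}
Call a column \(j\notin T_0\) \emph{large} if \(\omega_j>2k^{5/6}\), and \emph{small} otherwise.

\emph{Step 3: \(T\) captures the large columns.}
For \(j\notin T_0\), put \(Y_j:=\sum_{i\in R_1}D_{ij}^2-2rk\). Then
\[
 Y_j-\omega_j=2\sqrt m\sum_{i\in R_1}E_{ij}Z_{ij}+\sum_{i\in R_1}(Z_{ij}^2-1).
\]
For independent centered variables, \(\E|\sum\xi_i|^{3/2}\leq2\sum\E|\xi_i|^{3/2}\) \cite{vBE}. Since \eqref{eq:tail} implies \(\E|\Xi|^3<\infty\), we obtain
\[
 \E|Y_j-\omega_j|\leq2\sqrt{\omega_j}+Ck^{2/3}.
\]
Also \(\sum_j\omega_j\leq mM^2\). By Markov's inequality, the expected number of columns with \(Y_j>k^{5/6}\) is at most
\[
 Cm(M^2+k^{2/3})k^{-5/6}=o(m/L).
\]
With high probability, \(T\) therefore contains all of them. For a large column,
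\[
 \Pr\{Y_j\leq k^{5/6}\}\leq\Pr\{|Y_j-\omega_j|\geq\omega_j/2\}\leq Ck^{-1/6}.
\]
The expected sum of \(\|E_j\|^2\) over large columns with \(Y_j\leq k^{5/6}\) is thus at most \(CM^2k^{-1/6}\). Consequently,
\begin{equation}
 \sum_{j\notin T,\ j\text{ large}}\|E_j\|^2=o_\Pr(1).
 \label{eq:missed}
\end{equation}

\emph{Step 4: linearization.}
Condition also on the rows in \(R_1\). Now \(R\) and \(T\) are fixed, and no entry of \(Z_{R^c,T^c}\) has been revealed. On this block, put \(W:=\psi(Z)/\sqrt m\). Up to the error from \(\tilde\psi\), we have \(\tilde B=S_{R^c,T^c}+W+\Delta\), where
\[
 \Delta_{ij}:=\frac{\psi(Z_{ij}+\sqrt mE_{ij})-\psi(Z_{ij})}{\sqrt m}-E_{ij}.
\]
Since \(|\Delta_{ij}|\leq C|E_{ij}|\), the large columns contribute \(o_\Pr(1)\) to \(\|\Delta\|\), by \eqref{eq:missed}. On small columns, \eqref{eq:pivot} gives \(mE_{ij}^2\leq\delta^2:=4rk^{-1/6}\), and hence
\[
 \Delta_{ij}=\Gamma_{ij}+O(\delta|E_{ij}|),
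 \qquad
 \Gamma_{ij}:=(\psi'(Z_{ij})-1)E_{ij}.
\]
The remainder has Frobenius norm at most \(C\delta M\to0\). The entries of \(\Gamma\) are independent and centered. With all sums taken over the small columns and the rows of the block,
\[
 \E\|\Gamma\|^4\leq\E\tr(\Gamma\Gamma^\top)^2
 \leq C\sum_i\Bigl(\sum_jE_{ij}^2\Bigr)^2+C\sum_j\Bigl(\sum_iE_{ij}^2\Bigr)^2
 \leq C\delta^2M^2\to0.
\]
Thus \(\|\Delta\|=o_\Pr(1)\).

\emph{Step 5: combining the two blocks.}
Apply Lemma~\ref{lem:spectral} conditionally to \(S_{R^c,T^c}+W\), with a sufficiently small tolerance. Extend the resulting matrix by zero rows, and call it \(K^{R,T}\). With high probability,
\begin{equation}
 \|K^{R,T}\|^2\leq(c\vee\sqrt c)/\FI+\zeta/2\leq\mu+\zeta/2.
 \label{eq:K}
\end{equation}
Let \(w\perp Q\) be a unit vector. It vanishes on \(R\) and is orthogonal to \(\Top(\tilde B)\), so \eqref{eq:stable} gives \(w^\top S_{T^c}=w^\top K^{R,T}+o_\Pr(1)\), uniformly in \(w\). It is also orthogonal to \(\col(A_T)\), so \(w^\top S_T=-w^\top X_T\). Hence
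\[
 \|Q^\perp S\|\leq\|[X_T,K^{R,T}]\|+o_\Pr(1).
\]

Now remove the conditioning. For every \emph{deterministic} pair \((R',T')\) of the sizes allowed by the construction, the same formula defines a matrix \(K^{R',T'}\). It has rank at most \(r\) and is independent of \(X_{T'}\). There are \(e^{o(m)}\) such pairs. Apply \eqref{eq:n2} to the subspaces \(\col(K^{R',T'})\) and \(\R^{T'}\). The bound holds for all pairs at once, so \(\|X_T^\top K^{R,T}\|=o_\Pr(1)\) for our random pair. By \eqref{eq:n3}, \(\|X_T\|^2=c+o_\Pr(1)\). The lemma now follows from \eqref{eq:blocks} and \eqref{eq:K}.
\end{proof}

\subsection{From the list to one subspace}
\label{sec:select}

We return to the full matrix, and put \(F(w):=\|S^\top w\|^2\). To use the list, we need to estimate \(F\) on the candidates. A random sample of columns does this, except that it can miss individually important columns. These are identified first and treated separately.

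Let \(C_0:=2(2+\sqrt c)^2+1\). Choose \(\eta\in(0,1/100)\) such that
\begin{equation}
 \frac{x+3\eta}{1-2\eta}+12\eta\leq x+\varepsilon
 \qquad\text{for }0\leq x\leq c\vee\sqrt c,
 \label{eq:eta}
\end{equation}
and put \(\kappa:=\varepsilon\eta^3/(4rC_0)\). With \(A_{-j}\) denoting \(A\) without column \(j\), define
\[
 G_j:=(I+A_{-j}A_{-j}^\top)^{-1},
 \qquad
 H:=\bigl\{j:\ A_j^\top G_jA_j-m^{-1}\tr G_j>\kappa\bigr\}.
\]
Let \(J'\) contain each column with probability \(\eta\), independently of the other columns and of \(A\). Put \(J:=J'\setminus H\) and \(\Omega:=(H\cup J)^c\).

\begin{lemma}
\label{lem:sample}
There is a deterministic set \(H_0\), of size bounded in terms of \(r,c,\varepsilon\), such that \(H\subset H_0\) with high probability. With probability at least \(1-\varepsilon/2-o(1)\), every unit vector \(w\in\R^N\) satisfies
\begin{gather}
 \bigl|\,\|S_H^\top w\|^2+\eta^{-1}\|S_J^\top w\|^2-F(w)\bigr|\leq\eta\,(F(w)+1),
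 \label{eq:sample}\\
 F(w)\leq\frac{\|S_H^\top w\|^2+\|S_\Omega^\top w\|^2+2\eta}{1-2\eta}.
 \label{eq:dropJ}
\end{gather}
\end{lemma}

\begin{proof}
Put \(h_j:=S_j^\top G_jS_j\). The matrix \(G_j\) is independent of \(X_j\), with \(\|G_j\|\leq1\) and \(\|G_jS_j\|^2\leq h_j\). For bounded \(\Xi\), the Hanson--Wright inequality \cite[Theorem~6.2.1]{Vershynin}, Hoeffding's inequality and a union bound give
\[
 X_j^\top G_jX_j-m^{-1}\tr G_j=o_\Pr(1),
 \qquad
 |S_j^\top G_jX_j|\leq o_\Pr(1)\sqrt{h_j},
\]
uniformly in \(j\). The approximation in (F1), applied to \(X_j\) with \(G_j\) unchanged, extends both bounds to general \(\Xi\). The statistic defining \(H\) is therefore \(h_j+o_\Pr(1)(1+h_j)\), uniformly in \(j\). With high probability, \(h_j\geq\kappa/2\) on \(H\) and \(h_j\leq2\kappa\) off \(H\).

Let \(\lambda_j:=S_j^\top(I+S_{-j}S_{-j}^\top)^{-1}S_j\). When \(\|X\|\leq2+\sqrt c\), each of the matrices \(I+A_{-j}A_{-j}^\top\) and \(I+S_{-j}S_{-j}^\top\) is at most \(C_0\) times the other. Hence \(\lambda_j/C_0\leq h_j\leq C_0\lambda_j\). The vectors \(y_j:=(I+SS^\top)^{-1/2}S_j\) satisfy
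\[
 \|y_j\|^2=\frac{\lambda_j}{1+\lambda_j},\qquad\sum_j\|y_j\|^2\leq r.
\]
Thus \(H_0:=\{j:\lambda_j\geq\kappa/(2C_0)\}\) has bounded size. With high probability, it contains \(H\), and \(\|y_j\|^2\leq2C_0\kappa\) off \(H\).

On this event, the matrix \(\Sigma:=\sum_{j\notin H}(\eta^{-1}\1\{j\in J'\}-1)y_jy_j^\top\) satisfies
\[
 \E\bigl[\|\Sigma\|_{\mathrm F}^2\mid A\bigr]\leq\eta^{-1}\sum_{j\notin H}\|y_j\|^4\leq2C_0\kappa r/\eta=\varepsilon\eta^2/2.
\]
So \(\|\Sigma\|\leq\eta\) with conditional probability at least \(1-\varepsilon/2\). Evaluating its quadratic form at \((I+SS^\top)^{1/2}w\) gives \eqref{eq:sample}. That inequality implies \(\|S_J^\top w\|^2\leq2\eta(F(w)+1)\), which gives \eqref{eq:dropJ}.
\end{proof}

Put \(n_0:=\lceil3rC_0/\eta\rceil+1\). Call a subspace \(Q\) \emph{admissible} if it is the span of \(\Top(A_\Omega)\) and at most \(n_0\) members of \(\mathcal Q(\Omega)\). Write \(\overline Q:=Q+\col(A_H)\). For \(q\in\overline Q\), let \(b(q)\in\R^H\) be the vector of least norm with \(q-A_Hb(q)\in Q\). It is linear in \(q\), so
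\[
 \hat F_Q(q):=\|A_H^\top q-c\,b(q)\|^2+\eta^{-1}\|A_J^\top q\|^2-\|q\|^2
\]
is a quadratic form on \(\overline Q\) that can be computed from the data.

\begin{lemma}
\label{lem:validate}
Let \(L\) be as in case \textup{(a)}. With probability at least \(1-\varepsilon/2-o(1)\), inequality \eqref{eq:dropJ} and the following two statements hold together. For every admissible \(Q\) and every unit \(q\in\overline Q\),
\begin{equation}
 |\hat F_Q(q)-F(q)|\leq2\eta\,(F(q)+1).
 \label{eq:validate}
\end{equation}
For some \(Q_*\in\mathcal Q(\Omega)\),
\begin{equation}
 \|\overline{Q_*}^{\,\perp}S\|^2\leq\frac{\mu+3\eta}{1-2\eta}.
 \label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
Condition on \(J'\); we may assume \(\bigl||J'|-\eta m\bigr|\leq m^{2/3}\). First run the construction with an arbitrary deterministic subset of \(H_0\) in place of \(H\). There are boundedly many such subsets. Every statement that holds with high probability for each of them therefore holds with high probability for the actual \(H\). We prove the estimates below in this way, and then intersect with the event of Lemma~\ref{lem:sample}.

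There are \(e^{o(m)}\) admissible subspaces. They have dimension \(o(m)\) and depend only on \(A_\Omega\). For a unit \(q\in\overline Q\), write \(b=b(q)\). Then \(q=q_0+X_Hb\), where \(q_0\) lies in the subspace \(Q+\col(S)\), which is independent of \(X_H\). By \eqref{eq:n2} and \eqref{eq:n3}, uniformly in \(Q\) and \(q\),
\[
 \|X_H^\top q_0\|\leq o_\Pr(1)\|q_0\|,\qquad X_H^\top X_H=cI+o_\Pr(1).
\]
It follows that \(\|q_0\|^2+c\|b\|^2=1+o_\Pr(1)\), and then that \(X_H^\top q=cb+o_\Pr(1)\). Hence
\[
 A_H^\top q-cb=S_H^\top q+o_\Pr(1).
\]
The subspace \(\overline Q\) is independent of \(X_J\), and \(S_J^\top q\) lies in the deterministic row space of \(S_J\). By \eqref{eq:n1} and \eqref{eq:n2},
\[
 \|A_J^\top q\|^2=\|S_J^\top q\|^2+\eta+o_\Pr(1)\bigl(1+\|S_J^\top q\|\bigr).
\]
Together these give, uniformly,
\[
 \hat F_Q(q)=\|S_H^\top q\|^2+\eta^{-1}\|S_J^\top q\|^2+o_\Pr(1)(F(q)+1).
\]
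Now \eqref{eq:sample} implies \eqref{eq:validate}.

Let \(Q_*\) minimize \(\|Q^\perp S_\Omega\|\) over the list, and put \(K_*:=Q_*^\perp S_\Omega\). This matrix has rank at most \(r\) and is independent of \(X_H\). By Lemma~\ref{lem:list}, \(\|K_*\|^2\leq\mu+\eta/2\) with high probability. Lemma~\ref{lem:noise} and \eqref{eq:blocks} then show that, with high probability, every unit \(w\perp\overline{Q_*}\) satisfies
\[
 \|S_H^\top w\|^2+\|S_\Omega^\top w\|^2=\|[X_H,K_*]^\top w\|^2\leq\mu+\eta.
\]
With \eqref{eq:dropJ}, this proves \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
The estimator starts from \(Q:=\Top(A_\Omega)\). It looks for a member \(Q_1\) of \(\mathcal Q(\Omega)\) and a unit vector
\[
 q\in\overline{Q+Q_1}\ominus\overline Q
 \qquad\text{with}\qquad
 \hat F_{Q+Q_1}(q)>4\eta.
\]
For each \(Q_1\), this is an eigenvalue computation. If such a pair exists, the estimator replaces \(Q\) by \(Q+Q_1\) and repeats, making at most \(n_0\) replacements. It then returns the span \(\hat P\) of the \(r\) leading eigenvectors of \(\hat F_Q\) on \(\overline Q\). If there are too few rows or columns for any step, it returns \(\{0\}\). The operation count follows from the size of the list.

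Consider case (a). Work on the event of Lemma~\ref{lem:validate}, intersected with \(\{\|X\|\leq2+\sqrt c\}\). Initially, a unit \(w\perp\overline Q\) satisfies \(\|S_H^\top w\|\leq\|X\|\) and, by \eqref{eq:crude}, \(\|S_\Omega^\top w\|\leq2\|X\|\). Thus \eqref{eq:dropJ} gives \(\|\overline Q^{\perp}S\|_{\mathrm F}^2\leq3rC_0\). At each replacement, \eqref{eq:validate} gives \(F(q)\geq\eta\), so this squared norm decreases by at least \(\eta\). The procedure therefore stops after fewer than \(n_0\) replacements, because no further pair exists. All subspaces that it examines are admissible.

Let \(Q\) be the final subspace, and put \(Q':=Q+Q_*\). The stopping rule and \eqref{eq:validate} give \(F\leq7\eta\) on unit vectors of \(\overline{Q'}\ominus\overline Q\). Next, \(F\) vanishes on a subspace of \(\overline Q\) of codimension at most \(r\). By \eqref{eq:validate} and the min--max principle, every eigenvalue of \(\hat F_Q\) after the first \(r\) is at most \(2\eta\). A second use of \eqref{eq:validate} gives \(F\leq5\eta\) on unit vectors of \(\overline Q\ominus\hat P\). The space \(\hat P^\perp\) is the orthogonal sum of these two spaces and \(\overline{Q'}^{\,\perp}\). By \eqref{eq:good} and \eqref{eq:eta},
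\[
 \|\hat P^\perp S\|^2\leq\frac{\mu+3\eta}{1-2\eta}+7\eta+5\eta\leq\mu+\varepsilon.
\]
This proves case (a), with \(\varepsilon/2\) on the right of \eqref{eq:guarantee}.

Suppose that (b) fails. Then there are \(L^{(1)}<L^{(2)}<\cdots\) and \(m_1<m_2<\cdots\), with \(2^{L^{(i)}}\leq\log m_i\), such that the supremum in \eqref{eq:guarantee} exceeds \(\varepsilon\) at each \((L^{(i)},m_i)\). Setting \(L_m:=L^{(i)}\) for \(m_i\leq m<m_{i+1}\) contradicts what was just proved.
\end{proof}

\subsection{Two lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}\textup{(i)}]
For each of the two terms of \(\mu\), we give a random signal, independent of \(Z\), under which every estimator fails with high probability.

\emph{The term \(c\).}
Let the first \(r\) columns of \(\sqrt mS\) be \(s_1,\ldots,s_r\), with independent entries uniform on \([-b,b]\). Let the other columns be zero. Put \(\bar s_l:=\E[s_l\mid A]\) and \(d_l:=s_l-\bar s_l\). Given \(A\), the coordinates of \(d_l\) are independent and centered, with variances at most \(b^2\). For \(P_l:=\hat P+\R\bar s_l\), we therefore have \(\E\|P_ld_l\|^2\leq(r+1)b^2\). By the law of large numbers,
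\[
 m^{-1}\|\hat P^\perp s_l\|^2\geq m^{-1}\bigl(\|d_l\|^2-\|P_ld_l\|^2\bigr)=c\,v_b+o_\Pr(1),
\]
where \(v_b:=\E\operatorname{Var}(\Xi\mid s+\Xi)\) and \(s\) is uniform on \([-b,b]\). Given \(s+\Xi=y\), the variable \(\Xi\) has its original law conditioned on \([y-b,y+b]\). As \(b\to\infty\), this interval contains \([-\sqrt b,\sqrt b]\) with probability tending to one. Hence \(\liminf_{b\to\infty}v_b\geq1\), which proves the claim for every \(t<c\).

\emph{The term \(\sqrt c/\FI\).}
Assume \(\FI<\infty\), and fix \(\theta>0\) with \(\theta^2<\sqrt c/\FI\). Let \(S=\theta\sum_{l\leq r}u_lv_l^\top\), where all coordinates of \(\sqrt Nu_l\) and \(\sqrt mv_l\) are independent random signs. The \(v_l\) are asymptotically orthonormal, so
\[
 \|\hat P^\perp S\|_{\mathrm F}^2=\theta^2\sum_l\|\hat P^\perp u_l\|^2+o_\Pr(1).
\]
It suffices to show that \(\E\|\hat Pu_l\|^2\to0\). Condition on the other components and subtract them. The observations become \(Z_{ij}+\tau x_iy_j\), where \(x,y\) are vectors of random signs, \(\tau:=\theta/\sqrt N\), and \(u_l=u:=x/\sqrt N\).

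Put \(p_\pm:=p(\cdot\mp\tau)\), \(q:=(p_++p_-)/2\), and \(h:=(p_+-p_-)/(2q)\) where \(q>0\). Then \(p_\pm=(1\pm h)q\) and \(\int hq=0\). Moreover,
\[
 \chi:=\int h^2q\leq\int\bigl(\sqrt{p_+}-\sqrt{p_-}\bigr)^2\leq4\tau^2\int\bigl((\sqrt p)'\bigr)^2=\tau^2\FI.
\]
Let \(\E_q\) refer to independent observations \(Y_{ij}\) with density \(q\). The likelihood ratio given \(x,y\) is \(\ell_{x,y}:=\prod_{i,j}(1+x_iy_jh(Y_{ij}))\). With primes denoting independent copies, the Cauchy--Schwarz inequality gives
\begin{align*}
 \bigl(\E\|\hat Pu\|^2\bigr)^2
 &=\Bigl(\E_q\tr\bigl(\hat P\,\E_{x,y}[\ell_{x,y}uu^\top]\bigr)\Bigr)^2\\
 &\leq r\,\E\Bigl[(u^\top u')^2\prod_{i,j}(1+\chi x_ix_i'y_jy_j')\Bigr]
 \leq\frac rN\,\E\bigl[g^2e^{\chi^2Nmg^2/2}\bigr],
\end{align*}
where \(g:=x^\top x'/\sqrt N\). The last step uses \(1+a\leq e^a\), and then averages over \(y,y'\) using \(\cosh a\leq e^{a^2/2}\). We have \(\Pr\{|g|>a\}\leq2e^{-a^2/2}\) and \(\limsup\chi^2Nm\leq\theta^4\FI^2/c<1\). The last expectation is therefore bounded, and the claim follows.
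\end{proof}

\subsection{Without the tail condition}

In \cite{Vianna}, one large noise entry attracts the leading singular vector. Here we plant a signal entry that no estimator can reliably tell apart from the large noise entries.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}\textup{(iii)}]
Fix \(t>0\) and \(a\geq2\), and put \(\alpha:=\Pr\{|\Xi|\leq a\}\geq3/4\). Define
\[
 x:=2\sqrt{tm},\qquad
 \pi:=\Pr\{\Xi>x\}\vee\Pr\{\Xi<-x\},\qquad
 b_m:=Nm\pi.
\]
If \eqref{eq:tail} fails along \(x_k\to\infty\), the choice \(m=\lfloor x_k^2/(4t)\rfloor\) shows that \(\limsup b_m>0\). If \(y^4\Pr\{|\Xi|>y\}\to\infty\), then \(b_m\to\infty\). Consider a large \(m\) with \(\pi>0\). After a change of sign, we may assume \(\pi=\Pr\{\Xi>x\}\).

Let \(s+a\) have the law of \(\Xi\) conditioned on \(\Xi>x\). Let \((i,j)\) be an independent uniform position, and put \(S:=s\,e_ie_j^\top/\sqrt m\). If \(\hat P_{ii}\leq1/2\), the error is at least \((x-a)^2/(2m)>t\). Let \(p\) be the density of \(\Xi\). On the event \(|Z_{ij}|\leq a\), the entry \(s+Z_{ij}\) has the subprobability density
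\[
 g(y)=\pi^{-1}\E\bigl[p(y+a-\Xi)\,\1\{y+a-\Xi>x,\ |\Xi|\leq a\}\bigr],
\]
of mass \(\alpha\). On the event in the indicator, \(y+a-\Xi\geq y>x-2a\geq x_0\). An integrable monotone tail is nonincreasing, so \(g\leq p/\pi\).

Let \(\E_0\) denote expectation when \(S=0\). A change of measure gives
\begin{equation}
 \Pr\{\|\hat P^\perp S\|^2>t\}\geq\E_0\sum_{i:\,\hat P_{ii}\leq1/2}w_i,
 \qquad
 w_i:=\frac1{Nm}\sum_j\frac{g(Z_{ij})}{p(Z_{ij})}.
 \label{eq:decoy}
\end{equation}
The \(w_i\) are independent and nonnegative, with mean \(\alpha/N\) and variance at most \(\alpha/(Nb_m)\). Since \(\tr\hat P\leq r\), the sum in \eqref{eq:decoy} omits fewer than \(2r\) rows.

Split the rows into \(2r\) fixed groups, each of size at least \(N/(3r)\). The sum contains one group entirely. The total weight of a group has some mean \(\nu\geq1/(4r)\) and variance at most \(\nu/b_m\). By the Paley--Zygmund inequality, it is at least \(1/(8r)\) with probability at least \((4+16r/b_m)^{-1}\). The groups are independent, so
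\[
 \mathfrak p_m(t)\geq\frac1{8r}\Bigl(4+\frac{16r}{b_m}\Bigr)^{-2r}.
\]
This proves the first assertion. Inequality \eqref{eq:decoy} also gives
\[
 \mathfrak p_m(t)\geq\alpha-2r\Bigl(\sum_i\E_0w_i^2\Bigr)^{1/2}\geq\alpha-2r\bigl(N^{-1}+b_m^{-1}\bigr)^{1/2}.
\]
If \(b_m\to\infty\), let \(m\to\infty\) and then \(a\to\infty\) to obtain the second assertion.
\end{proof}

\subsection{A consequence for the leading singular vector}

Define the \emph{guaranteed error} of a sequence of estimators as the infimum of those \(t\) for which \(\sup_{\rank S\leq r}\Pr\{\|\hat P^\perp S\|^2>t\}\to0\).

\begin{corollary}
Let \(r=1\), and assume \eqref{eq:tail}. The smallest guaranteed error is \(\mu\). The leading left singular vector attains it if and only if \(c\geq1\) or \(\Xi\) is Gaussian. For \(c<1\), its guaranteed error equals \(\mu\cdot\min\{\FI,c^{-1/2}\}\).
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:minimax}(i), every guaranteed error is at least \(\mu\). By part (ii), there are \(t_m\downarrow\mu\) with \(\mathfrak p_m(t_m)\to0\), so some sequence of estimators attains \(\mu\). The guaranteed error of the leading singular vector is at most \(c\vee\sqrt c\) by \cite[Theorem~3.1]{Vianna}. It is at least this value by (F3), on letting \(\theta\downarrow c^{1/4}\) or \(\theta\to\infty\). It remains to compare \(c\vee\sqrt c\) with \(\mu\), and to recall that \(\FI=1\) characterizes the Gaussian law.
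\end{proof}

For example, Laplace noise has \(\FI=2\), so the leading singular vector loses a factor of two when \(c\leq1/4\). Uniform noise and random signs have \(\FI=\infty\), so it loses the factor \(c^{-1/2}\) for every \(c<1\). For \(c\geq1\), no estimator improves on its guarantee under any of these laws.

\end{document}
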